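# Training the Output Layer of a Multivariate Point Process Is Equivalent to Inner-Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a point process with $K$ event types to $N$ streams by maximum likelihood takes about $NK$ operations. Can any method reach the same held-out accuracy polynomially faster? We study well-specified softplus intensities on top of a fixed encoder. Dimension and weights are polylogarithmic, the total intensity is bounded, and $N=K^a$ with $a>1$. We prove that the output layer can be trained polynomially faster *if and only if* maximum inner-product search with $K$ items, $N$ queries and $K^{1+o(1)}$ wrong answers can be solved polynomially faster than by scanning. We also show that a fast learner of *any* architecture, whose intensities are moderately cheap to evaluate, gives fast search at nearly the same error rate in larger batches. This last result holds for softmax regression too. All reductions are unconditional and concern worst-case search instances.

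## 1 Introduction

The log-likelihood of a multivariate point process contains an integral over time of a sum over event types. Mei, Wan and Eisner (2020) proposed to avoid this term by noise-contrastive estimation (NCE). In their experiments, NCE matched the held-out log-likelihood of maximum likelihood estimation (MLE) with far less computation.

Their theory does not guarantee such a saving. Its efficiency bound depends on the largest ratio of true to noise intensity, which can be of order $K$. A better noise process might lower this ratio, but finding one takes time as well. So the question behind their work remains open: **can one match the accuracy of MLE without paying for every type on every stream?**

We identify the combinatorial problem that decides this question. For the softplus output layer of neural point processes, a polynomial speedup exists exactly when one exists for batch maximum inner-product search (MIPS). Search is already a popular heuristic for choosing negative examples. We show that it is sufficient for the optimal statistical rate, and that every training method with that guarantee can be made to perform it.

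The second conclusion largely survives a change of model. We extract a search algorithm from any fast learner, even one that returns a tree, a table or an arbitrary network.

## 2 Preliminaries

### 2.1 Event Streams and Output Layers

A **stream** begins with a start event $x_0$, drawn from an arbitrary distribution, and continues on $[0,1)$ with events of types $1,\dots,K$. The model conditions on $x_0$. A fixed **encoder** maps $x_0$ and the history before $t$ to a state $h(t)$. The intensities are

$$\lambda_k(t)=f(w_k\cdot h(t)),\qquad f(z)=\log(1+e^z).$$

This is the output layer of the neural Hawkes process (Mei and Eisner, 2017) with unit scale parameters.

Let $\mathcal P(K,D)$ be the class of such processes with $h(t),w_k\in[-D,D]^D$ and $\sum_k\lambda_k(t)\le1$. A learner receives $N$ independent streams. It may read $h(t)$ at any time in any of them, at cost $O(D)$.

### 2.2 Accuracy and Speed of Training

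The excess held-out log-loss of predicted intensities $\hat\lambda$ is $\mathcal R=\sum_k\mathcal R_k$, where

$$\mathcal R_k=\mathbb E\int_0^1 \mathrm{kl}(\lambda_k(t),\hat\lambda_k(t))\,dt,\qquad \mathrm{kl}(x,y)=x\log\tfrac xy-x+y\ \ge(\sqrt x-\sqrt y)^2 .$$

The model has $KD$ parameters, so the parametric rate is $K/N$ up to logarithmic factors. Throughout, we fix $a>1$ and put $N=\lceil K^a\rceil$.

**Definition 1.** **Fast training** is possible if there is $\varepsilon>0$ with the following property. For every constant $c$, with $D=\lceil\log^cK\rceil$, some randomized learner on $\mathcal P(K,D)$

- runs in time $O(NK^{1-\varepsilon})$;
- has $\mathbb E\mathcal R\le K^{1+o(1)}/N$, uniformly over the class; and
- returns intensities that can each be evaluated in time $O(NK^{-\varepsilon})$.

The learner is **proper** if it returns weights $\hat w_k$ and predicts $f(\hat w_k\cdot h(t))$.

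### 2.3 Maximum Inner-Product Search

A MIPS instance has **items** $v_1,\dots,v_K$ and a list of **queries**, all in $\{-D,\dots,D\}^D$. A correct answer to a query $u$ is an item that maximizes $v_k\cdot u$.

**Definition 2.** **Fast search** is possible if there is $\varepsilon>0$ with the following property. For every constant $c$, with $D=\lceil\log^cK\rceil$, some randomized algorithm answers any $N$ queries in time $O(NK^{1-\varepsilon})$, with $K^{1+o(1)}$ wrong answers in expectation.

**Conventions.** We use the word RAM and carry real numbers to polylogarithmically many bits. The notation $\tilde O$ hides powers of $\log K$, which may depend on $c$. *Negligible* means $K^{-\omega(1)}$, and *whp* means outside an event of negligible probability. We assume $\varepsilon\le1/4$, take $K$ large, and omit harmless roundings.

## 3 Replacing the Sum over Types by Search

### 3.1 A Sparse Noise Objective

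If $s$ has the standard logistic distribution, then $f(z)=\mathbb E(z-s)_+$. On each stream, draw **noise times** from a Poisson process of rate one. Give the $j$th noise time an independent logistic threshold $s_j$, and let $h_j$ be the state there. As in Mei et al. (2020), this state is computed from the observed history. All types share the same noise. For type $k$, define

$$\ell_k(w)=\sum_{\text{events } i\text{ of type }k}\log f(w\cdot h_i)\;-\;\sum_j (w\cdot h_j-s_j)_+ .\tag{1}$$

This is an unbiased estimate of the type-$k$ log-likelihood. It is concave, because $f$ is log-concave.

### 3.2 Cost Analysis

Scanning all terms of (1) for all types costs $\tilde O(NK)$. At the true weights, however, a noise term is nonzero with probability $f'(w_k\cdot h_j)\le f(w_k\cdot h_j)$. Only $O(N)$ of the roughly $NK$ terms are therefore nonzero in expectation. The work lies in locating them, which is an inner-product search.

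### 3.3 Guarantees: Equivalence and Arbitrary Architectures

**Theorem 1 (Equivalence).** *For each $a>1$, fast proper training is possible if and only if fast search is possible.*

For the "if" part, we maximize (1) by a cutting-plane method that tolerates the errors of the search algorithm (Appendix A). For the "only if" part, we build a process in which accurate weights reveal where the best matches of each item lie (Appendices B.1 and B.2).

That second argument inspects the weights. Another architecture could defeat it by memorizing the states at which nothing happens. The next theorem closes this escape.

**Theorem 2 (Any architecture).** *Suppose that fast training is possible for some $a>1$, by a learner that need not be proper. Then for each $\delta>0$ there is $\varepsilon'>0$ with the following property. For every polylogarithmic $D$, any MIPS instance with $K$ items and $N^4$ queries can be answered in time $O(K^{1-\varepsilon'})$ per query, with an expected fraction of wrong answers at most $K^{1+\delta}/N$.*

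*This holds even if the learner is told the distribution of $x_0$ and every weight except one bias per type.*

The idea is that an intensity is an event count divided by an exposure time. An accurate learner must therefore react slightly to an additional *empty* stream on which type $k$ could have occurred. We can produce an empty stream for a query without knowing which item matches it. Group testing then shows which type reacted. The rest of the training data needs known matches, but these can be computed once and reused (Appendix B.3).

**Corollary 3 (Softmax).** *Consider models $p(k\mid h)\propto e^{w_k\cdot h}$ with $K+1$ labels and $h,w_k\in[-D,D]^D$. Suppose that they can be learned from $N$ examples within the bounds of Definition 1, with probabilities in place of intensities and expected conditional KL divergence as the risk. Then the conclusion of Theorem 2 holds.*

**Corollary 4.** *Fast proper training would give a randomized $O(m^{2-\varepsilon'})$ algorithm for Hitting Set: given two lists of $m$ Boolean vectors of polylogarithmic dimension, decide whether every vector of the first is orthogonal to some vector of the second.*

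## 4 Related Work

NCE is due to Gutmann and Hyvärinen (2010). Ma and Collins (2018) analyzed it for conditional models, and Mei et al. (2020) for point processes. Their guarantees are asymptotic for a fixed model and noise distribution. Bamler and Mandt (2020) use a tree to draw noise quickly. Nickel and Le (2020) exploit sparsity to speed up linear Hawkes processes.

Search has been used to sample labels and negatives by Mussmann and Ermon (2016) and Daghaghi et al. (2021). Our random thresholds resemble the Gumbel perturbations of the former and the thinning construction of Lewis and Shedler (1979).

The closest hardness results are those of Backurs, Indyk and Schmidt (2017). They reduce orthogonal vectors and closest pair to high-accuracy empirical risk minimization and to gradient computation. We ask only for statistical accuracy on well-specified data, prove a converse, and allow arbitrary predictors in Theorem 2.

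Hardness of improper learning usually rests on cryptographic or average-case assumptions, and there are obstacles to basing it on NP-hardness (Applebaum, Barak and Xiao, 2008). We can use worst-case instances because brute force on a small part of the instance is affordable. Our sensitivity argument adapts the fingerprinting technique of Bun, Ullman and Vadhan (2014) and Dwork et al. (2015).

Hardness of search has often been justified by the Strong Exponential Time Hypothesis. The recently reported refutation of the Exponential Time Hypothesis (OpenAI, 2026; see MIT Hardness Group et al., 2026) removes that justification, and we do not use it. We know of no algorithm that meets Definition 2 or the conclusion of Theorem 2. Polynomial savings are known for Boolean vectors of dimension $O(\log K)$ (Alman, Chan and Williams, 2016). The algorithm of Corollary 4 is conjectured not to exist (Abboud, Vassilevska Williams and Wang, 2016).

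## 5 Conclusion

On the class $\mathcal P(K,D)$, a polynomial speedup for proper training at the parametric rate is equivalent to a polynomial speedup for batch search. This covers NCE with any noise process and any optimizer.

We have not decided whether fast search exists. For improper learners we do not have an exact equivalence, since Theorem 2 needs larger batches and a factor $K^\delta$ more errors. The theorems are worst-case statements, so they are compatible with the speedups observed on real data.

# Appendices

## A Proof Details for Training by Search

Put $R=D^3$, which bounds every logit $w\cdot h$ with $w\in[-D,D]^D$.

### A.1 Risk Bound

**Lemma 1.** *Let $\mathcal G$ be the grid of spacing $N^{-3}$ in $[-D,D]^D$. Every $\hat w_k\in\mathcal G$, chosen using the data and the noise, satisfies*

$$N\,\mathbb E\mathcal R_k\le\tilde O(1)+4\,\mathbb E[\ell_k(w_k)-\ell_k(\hat w_k)].$$

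*Proof.* Fix $w\in\mathcal G$. At time $t$, write

$$z=w_k\cdot h(t),\quad z'=w\cdot h(t),\quad \lambda=f(z),\quad\lambda'=f(z'),\quad x=\log(\lambda'/\lambda).$$

On $[-R,R]$, the derivative $(\log f)'=(1-e^{-f})/f$ lies in $[1/(R+2),1]$. Hence $|x|\le2R$ and $|z'-z|\le(R+2)|x|$.

The difference $\ell_k(w)-\ell_k(w_k)$ is a sum of jumps of size at most $2R$. Its drift rate is

$$\lambda x-(\lambda'-\lambda)=-\mathrm{kl}(\lambda,\lambda')=-\lambda(e^x-1-x).$$

The noise jump has one sign as $s$ varies, and its size is at most $|z'-z|$. So the rate of the squared jumps is at most

$$\lambda x^2+|z'-z|\,|\lambda'-\lambda|\le\lambda x^2+(R+2)\lambda x(e^x-1)=O(R^2)\,\mathrm{kl}(\lambda,\lambda').$$

The last step uses $x^2\le(2+|x|)(e^x-1-x)$ and $x(e^x-1)=x(e^x-1-x)+x^2$.

Let $X_i(w)\in[0,4R]$ be the integral of $\mathrm{kl}(\lambda,\lambda')$ over stream $i$. Take $\alpha$ to be a small constant times $R^{-2}$. The exponential supermartingale of a marked point process, together with $e^y\le1+y+y^2$ for $|y|\le1$, gives

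$$\mathbb E\exp\Big(\alpha[\ell_k(w)-\ell_k(w_k)]+\tfrac\alpha2\textstyle\sum_iX_i(w)\Big)\le1 .$$

The $X_i(w)$ are i.i.d. with mean $\mathcal R_k(w)$, and $e^{-y}\le1-y/2$ on $[0,1]$. Therefore

$$\mathbb E\exp\Big(\tfrac{N\mathcal R_k(w)}{8R}-\tfrac1{4R}\textstyle\sum_iX_i(w)\Big)\le1 .$$

If $\mathbb Ee^{Y_w}\le1$ for all $w\in\mathcal G$, then $\mathbb EY_{\hat w_k}\le\log|\mathcal G|=\tilde O(1)$. Apply this to both displays and eliminate $\sum_iX_i(\hat w_k)$. ∎

### A.2 Listing Large Inner Products

Assume fast search with exponent $\varepsilon$. In this appendix, let $\Delta=K^{\varepsilon(a-1)/(10a)}$.

**Lemma 2.** *Consider at most $K$ items and $O(N)$ queries.*

1. *MIPS can be solved in time $O(NK/\Delta^3)$ with $K^{1+o(1)}/\Delta^2$ expected wrong answers.*
2. *If $\tilde O(\Delta N)$ pairs have inner product above a given threshold, they can be listed in time $\tilde O(NK/\Delta)$ with $K^{1+o(1)}$ expected omissions.*

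*Proof.* (1) Let $x=\Delta^{2a/(a-1)}$. Make $x$ copies of each query, and duplicate items until there are $Kx^{1/a}$. Apply fast search to the resulting $O(1)$ batches, and keep the best answer to each original query. A query is wrong only if all its copies are, so the expected number of wrong queries is $K^{1+o(1)}x^{1/a-1}=K^{1+o(1)}/\Delta^2$. The time is $O(x^{1+1/a}NK^{1-\varepsilon})=O(NK^{1-0.6\varepsilon})$, which is $O(NK/\Delta^3)$.

(2) Test each query against $K\Delta^{-2}\log^2K$ random items. Whp this selects every query with more than $\Delta^2$ qualifying items, and none with fewer than $\Delta^2/2$. Scan all items for the $\tilde O(N/\Delta)$ selected queries.

For the other queries, assign the items at random to $\Delta^2$ groups and apply part 1 to each group. Repeat $\log^2K$ times. Whp each qualifying pair is, in some repetition, the only qualifying pair of its query within its group. It is then found unless that answer is wrong. The omissions are thus bounded by the wrong answers in $\tilde O(\Delta^2)$ calls. ∎

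### A.3 Proof of the "If" Part of Theorem 1

Let $n_k$ be the number of observed events of type $k$. Let $C_k$ be the set of points of $[-D,D]^D$ within $N^{-3}$ of $w_k$ in the maximum norm.

**A bound near the truth.** Whp there are $O(N)$ events and noise times, and all $|s_j|\le\log^2K$. Noise times with $s_j\le w_k\cdot h_j+3$ arrive at rate $f'(w_k\cdot h+3)\le e^3\lambda_k$. Apply the exponential supermartingale bound to these arrivals and to the events of type $k$. Whp the number of such noise times is $O(n_k+\log^2K)$. Hence, whp,

$$\sum_j(w\cdot h_j-s_j+2)_+\le H_k:=C(R+\log^2K)(n_k+\log^2K)\quad\text{for all }w\in C_k,\tag{2}$$

where $C$ is an absolute constant. Note that $\sum_kH_k=\tilde O(N)$.

**The algorithm.** Run the ellipsoid method for all $K$ types in lockstep. In each iteration, draw a fresh sample that contains each noise time with probability $1/\Delta$. Treat the current center $w$ of type $k$ by the first rule that applies.

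1. If $w\notin[-D,D]^D$, cut with a face of the box.
2. If the sum in (2), restricted to the sample, exceeds $H_k$, cut with its subgradient. By (2), this discards no point of $C_k$.
3. Otherwise, call the type *ready*.

For a ready type, at most $H_k$ sampled times have $w\cdot h_j-s_j\ge-1$. By a Chernoff bound, whp at most $2\Delta H_k$ noise times do so in total.

Scale and round the vectors $(w,-1)$ of the ready types and the vectors $(h_j,s_j)$. Polylogarithmic integers suffice to represent their inner products within $1/4$. Apply Lemma 2(2) with threshold $-1/2$. Its hypothesis holds, and every nonzero noise term of (1) qualifies.

Let $\tilde\ell_k$ be (1) with only the listed noise terms. It is concave, and $\tilde\ell_k\ge\ell_k$ everywhere. Record $\tilde\ell_k(w)$ and cut with a supergradient of $\tilde\ell_k$. Every discarded point $w'$ satisfies

$$\ell_k(w')\le\tilde\ell_k(w')\le\tilde\ell_k(w).$$

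If the supergradient is zero, this holds for all $w'$ and type $k$ stops.

**Analysis.** The volume of $C_k$ is at least $N^{-3D}$. After $\tilde O(1)$ iterations some point of $C_k$ has therefore been discarded, necessarily at a ready step. So some recorded value is at least $\ell_k(w_k)-1$.

Return the center with the largest recorded value, rounded to $\mathcal G$. An omitted term is at most $R+\log^2K$, so

$$\sum_k[\ell_k(w_k)-\ell_k(\hat w_k)]\le2K+\tilde O(1)\cdot(\text{total number of omissions}).$$

The expectation of the right side is $K^{1+o(1)}$. If the time limit is exceeded, return zero weights. The exceptional events contribute negligibly, because each difference is always at most $2R$ times the number of events and noise times. Lemma 1 now gives $\mathbb E\mathcal R\le K^{1+o(1)}/N$. The total time is $\tilde O(NK/\Delta)$. ∎

## B Proof Details for Search by Training

Assume fast training with exponent $\varepsilon$. In this appendix, let

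$$\Delta=K^\eta,\qquad\eta=\min(\varepsilon,\,a-1,\,\delta)/(100a),$$

taking $\delta=1$ for Theorem 1. We will call the learner with $\kappa\ge K^{1/(2a)}$ types and $J=\lceil\kappa^a\rceil$ streams. Thus

$$\kappa^\varepsilon\ge\Delta^{50},\qquad\kappa^{a-1}\ge\Delta^{50}.\tag{3}$$

### B.1 Reduction to Sweeps

An inner product takes only $\tilde O(1)$ possible values $b$. For each $b$, replace $v_k$ by $(v_k,-b,1,0)$ and $u$ by $(u,1,0,1)$, and then take tensor squares. The new inner product is $(v_k\cdot u-b)^2$.

Call an item and a query **partners** if their new inner product is zero. Otherwise it is at least one. A query is **solved** once we have found a partner for it. Taking the largest $b$ for which a query is solved answers MIPS, unless a partner was missed for some $b$.

From now on, fix $b$ and let $v_k,u$ denote the new vectors. The tensor squares of $(0,0,0,1)$ and $(0,0,1,1)$ give a dummy item and a dummy query without partners. We replace each solved query by a dummy, so the number $n\ge N$ of queries stays fixed.

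A **sweep at scale $L$** receives an instance in which each query has at most $\Delta$ partners and each item has at most $n/L$. It takes expected time $\tilde O(nK/\Delta)$. With probability at least $1/2$, it leaves at most $nK/(\Delta L)$ partner pairs.

**Lemma 3.** *Let $1\le L_{\max}\le N/\Delta$. Suppose that sweeps exist at all scales $K/\Delta^2\le L\le L_{\max}$. Then MIPS can be solved in time $\tilde O(nK/\Delta)$ with $\tilde O(nK/(\Delta L_{\max}))$ expected wrong answers.*

*Proof.* Partners can be checked directly. By truncating and repeating a sweep, we can make its time bound worst-case and its failure probability negligible.

First test each query against $(K/\Delta)\log^2K$ random items. Whp every remaining query has at most $\Delta$ partners.

Now let $L$ run through the powers of two up to $L_{\max}$. We maintain that each item has at most $n/L$ partners. Perform a sweep. For $L<K/\Delta^2$ none is needed, since there are at most $n\Delta$ pairs.

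After the sweep, at most $4K/\Delta$ items have $n/(4L)$ or more partners. Test all items against $L\log^2K$ random queries. Whp this selects every item with more than $n/(2L)$ partners, and none with fewer than $n/(4L)$. Scanning all queries for the selected items establishes the invariant for $2L$, at cost $\tilde O(nK/\Delta)$. The last sweep gives the error bound. ∎

### B.2 Proof of the "Only If" Part of Theorem 1

Take $n=N$ and $L_{\max}=N/\Delta$. By Lemma 3, it suffices to build a sweep from a proper learner.

Let $\kappa=\lceil(L\Delta^2)^{1/a}\rceil$ and $M=\lceil\log^2K\rceil$. Then $\kappa\le2K\Delta^{1/a}$, and $\kappa\le L$ by (3). Split the items into groups of size $\kappa$, and split the queries at random into blocks of size $L$. Pad with dummies as needed. Whp every item has fewer than $M$ partners in every block.

Fix a group and a block. Divide the block into $\Delta^3$ buckets of equal size. We make $M^2$ calls to the learner. In each call, every bucket receives a fresh random color in $\{1,\dots,M\}$.

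**The process for one call.** The state is determined by the start event and is constant in time. It has the form $(x,y)$, with $x=(c,u,1)\in\mathbb R^d$ and $y\in\mathbb R^M$.

Choose distinct binary words $c_1,\dots,c_\kappa$ of equal weight and length $O(\log K)$, with complements $\bar c_k$. Let $\Gamma=M\log^2K$. Type $k$ has weights $(\xi_k,\chi_k)$, where

$$\xi_k=(-2\Gamma\bar c_k,\,-2\Gamma v_k,\,-2),\qquad\chi_k=\Gamma e_{\gamma_k},$$

and $\gamma_k$ is a color that none of its partners has. Let $\zeta=1/\max_k\|\xi_k\|_\infty$. A fair coin selects one of the following two sets, and the state is uniform on that set.

- **Anchors.** For each $k$, these have $y=0$ and $x=(c_k,0,1)$ or $x=(c_k,0,1)+\zeta e_i$ with $1\le i\le d$. The logit of type $k$ lies in $[-3,-1]$, and all other intensities are negligible.
- **Queries.** A query $u$ of color $\gamma$ has $x=(0,u,1)$ and $y=e_\gamma-\mathbf 1/M$. The logit of a partner is $-2-\log^2K$, and every other logit is at most $-\Gamma$. All intensities are negligible.

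This process belongs to $\mathcal P(\kappa,D')$ for a polylogarithmic $D'$. We can simulate it with negligible error without knowing any $\gamma_k$.

**Reading the weights.** Let $\vartheta<1/100$ be a sufficiently small inverse power of $\log K$. Call type $k$ *good* if $\mathcal R_k\le\vartheta/L$. The expected number of other types is at most

$$\frac{\kappa^{1+o(1)}}{J}\cdot\frac L\vartheta=\frac{\kappa^{1+o(1)}}{\Delta^2}.$$

Each anchor has probability at least $1/(2L(d+1))$. As a function of the predicted logit, $\mathrm{kl}$ is convex, with second derivative at least $1/60$ on $[-4,0]$. A good type therefore has logit error $O(\sqrt{d\vartheta})$ at its anchors. Taking differences gives $\|\hat\xi_k-\xi_k\|_\infty=O(\sqrt{d\vartheta}/\zeta)$. We choose $\vartheta$ so that $|(\hat\xi_k-\xi_k)\cdot x|\le1$ at every query state.

Let $\hat\gamma_k$ index a largest coordinate of $\hat\chi_k$. A partner of color $\hat\gamma_k$ would have $\hat\chi_k\cdot y\ge0$, and hence a predicted logit of at least $-3$. This would give $\mathcal R_k\ge0.04/(2L)$. So *a good type has no partner of color $\hat\gamma_k$*.

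**Finding the partners.** For each item $k$, discard every bucket that had color $\hat\gamma_k$ in some call. Scan the remaining buckets. This finds all partners of every item that was good in all calls.

If $M^2$ buckets remain, then in each call they all avoided some one color. The probability that any set of $M^2$ buckets does so is at most $\Delta^{3M^2}(Me^{-M})^{M^2}$, which is negligible.

Sum over all groups and blocks. By (3), the time is

$$\tilde O\Big(\frac{K+\kappa}{\kappa}\cdot\frac NL\cdot\Big(J\kappa^{1-\varepsilon}+\frac{\kappa L}{\Delta^3}\Big)\Big)=\tilde O(NK/\Delta).$$

The expected number of remaining pairs is at most

$$(K+\kappa)\cdot\frac NL\cdot\frac{K^{o(1)}}{\Delta^2}\le\frac{NK}{\Delta L}\,\Delta^{1/a-1}K^{o(1)}=o\Big(\frac{NK}{\Delta L}\Big).$$

By Markov's inequality, this is a sweep. ∎

*Proof of Corollary 4.* Take $N\approx m$. Split the second list into groups of size $K$, and negate its vectors. Apply Theorem 1 and Lemma 2(1) to each group, with $\Delta$ as in Appendix A. In a yes-instance, $m^{1+o(1)}/\Delta^2$ vectors remain without a known orthogonal vector in expectation. Answer no if more than $m/\Delta$ remain. Otherwise, check them by scanning. The time is $\tilde O(m^2/\Delta)$. ∎

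### B.3 Proof of Theorem 2

Take $n=N^4$ and $L_{\max}=N/\Delta^{10a+6}$. Lemma 3 then gives the stated time and error bounds, so it again suffices to build a sweep. Let

$$\kappa=\lceil(L\Delta^5)^{1/a}\rceil\le K/\Delta^{10},\qquad r=\Delta^{-3},\qquad\tau=\lceil\log^2K\rceil,\qquad\rho=r/\tau .$$

Then $L\Delta^5\le J\le2L\Delta^5$ and $J\le N$.

The sweep consists of $\Delta^8K/\kappa$ rounds. Call a round *active* if it starts with more than $nK/(\Delta L)$ partner pairs. We describe one round. Let $\nu$ be the uniform distribution on the current list of queries.

**Step 1: Choose the types.** Pick $\kappa$ items at random and number them $1,\dots,\kappa$. Within the round, partners are counted among these items only.

Let $S_k$ be the set of queries whose only partner is $k$. Put $q_k=\nu(S_k)\le1/L$ and $Q=\sum_kq_k$. Let $o_k$ be the mass of the queries that have both $k$ and another partner.

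In an active round, $\sum_k(q_k+o_k)$ has mean at least $\kappa/(\Delta L)$. Its variance is at most $1/L$ times its mean. Moreover,

$$\mathbb E\sum_ko_k\le(\kappa/K)^2\,\Delta K/L\le\kappa/(\Delta^9L).$$

By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,

$$Q\ge\frac{\kappa}{2\Delta L},\qquad\sum_ko_k\le\frac{2Q}{\Delta^{7}}.\tag{4}$$

We assume (4) when bounding progress. The time bounds will not need it.

**Step 2: Define a random process.** Draw $z_1,\dots,z_\kappa$ independently and uniformly from $[1,2]$. Let $\omega_z(u)=z_k$ for $u\in S_k$, and $\omega_z(u)=1$ for all other $u$.

Let $P_z(\cdot\mid u)$ be the law of a count vector $y$ with independent coordinates. Here $y_k$ is Poisson with mean $r/z_k$ if $k$ is a partner of $u$, and is zero otherwise. A **table** is a Poisson process of rows $(u,y)$ with intensity

$$\mu_z(u,y)=J\,\nu(u)\,\omega_z(u)\,P_z(y\mid u).$$

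Raising $z_k$ adds rows to $S_k$ without changing their expected number of events.

Given a table, let the start event be the query $u$ of a uniformly random row. Put

$$h(t)=(u,1),\qquad w_k=\big(-v_k\log^2K,\ f^{-1}(\rho/z_k)\big).$$

Then $\lambda_k=\rho/z_k$ for partners, and $\lambda_k$ is negligible otherwise. The total intensity is $o(1)$, so the process belongs to $\mathcal P(\kappa,D')$ for a polylogarithmic $D'$.

To create training data, spread the events counted by each row uniformly over $\tau$ unit intervals. This gives $\tau$ streams for that row. Draw $J$ rows with replacement, each time taking an unused stream. Whp the table has at least $J/2$ rows and no row runs out. Given $z$ and the queries in the table, this is a valid sample up to negligible error. We may also give the learner the multiset of these queries and the vectors $v_k$.

**Step 3: Read out the learner.** Since $P_z(0\mid u)\ge e^{-r\Delta}\ge1/2$, the table is the union of three independent Poisson processes:

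- **probes**, with $y=0$ and intensity $J\nu/4$;
- **slots**, with $y=0$ and intensity $J\nu/4$;
- the **rest**, with the remaining intensity.

For each probe in $S_k$, evaluate $\hat\lambda_k$ at a uniformly random time, with no events after the start event. Clip $\rho/\hat\lambda_k$ to $[1,2]$ and call the result $\hat z$. Let $F_k$ be the average of these values. Set $F_k=1$ if there are no such probes or the construction fails.

Write $e_k=\mathbb E(F_k-z_k)^2$. We claim that

$$\sum_kq_ke_k=o(Q).\tag{5}$$

We have $(\hat z-z_k)^2\le(32/\rho)(\sqrt{\lambda_k}-\sqrt{\hat\lambda_k})^2$. A fresh stream is still empty at any given time with probability at least $1/2$. The expected table size is at most $2J$. So the sum of $(\hat z-z_k)^2$ over all $k$ and all probes in $S_k$ has expectation at most

$$(64/\rho)\cdot2J\cdot\kappa^{1+o(1)}/J=\kappa^{1+o(1)}\Delta^3 .$$

Types with $q_k<1/(\Delta^2L)$ contribute at most $2Q/\Delta$ to (5). Every other type has at least $Jq_k/8$ probes whp. By Jensen's inequality, those types contribute at most $8\kappa^{1+o(1)}\Delta^3/J=o(Q)$. This proves (5).

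**Step 4: An empty row has influence.** Define $g(z)=(z-1)(2-z)/2$ and

$$W_k=g(z_k)(F_k-1)\in[0,1].$$

Let $\sigma_k$ be the change in $\mathbb EW_k$ caused by adding one slot whose query has law $\nu(\cdot\mid S_k)$. Put $\sigma_k=0$ if $q_k=0$.

**Lemma 4.** *Under (4), $\sum_kq_k\max(\sigma_k,0)\ge Q/(50\Delta^5)$.*

*Proof.* Let $\Pi$ be a Poisson process on a countable space whose intensity $\mu$ is continuously differentiable in $\ell^1$. For bounded $F$,

$$\partial\,\mathbb EF(\Pi)=\sum_x\partial\mu(x)\;\mathbb E[F(\Pi+\delta_x)-F(\Pi)].\tag{6}$$

This follows by differentiating $\mathbb EF(\Pi)=e^{-|\mu|}\sum_m\frac1{m!}\int F\,d\mu^{\otimes m}$. We apply (6) to the slots and the rest together. The law of the probes does not depend on $z$, and neither does the procedure that computes $F_k$ from the rows.

For $u\in S_k$, put $x=r/z_k$ and let $\pi_x$ be the Poisson law with mean $x$. Then

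$$\partial_{z_k}[z_k\pi_x(j)]=\pi_x(j)(1+x-j).$$

Its $\ell^1$ distance from the point mass at $j=0$ is at most

$$1-e^{-x}(1+x)+x(1-e^{-x})+\sum_j\pi_x(j)(j-1)_+\le2r^2 .$$

If $u$ has $k$ and another partner, then $\|\partial_{z_k}P_z(\cdot\mid u)\|_1\le2r$. No other row intensity depends on $z_k$.

Integration by parts gives $\mathrm{Cov}(z_k,F_k)=\mathbb E\big[g(z_k)\,\partial_{z_k}\mathbb E(F_k\mid z)\big]$. Since $F_k\in[1,2]$, equation (6) yields

$$\mathrm{Cov}(z_k,F_k)\le Jq_k\sigma_k+2r^2Jq_k+2rJo_k .$$

By Cauchy–Schwarz, on the other hand,

$$\mathrm{Cov}(z_k,F_k)\ge\tfrac1{12}-\sqrt{e_k/12}\ge\tfrac1{24}-\tfrac{e_k}2 .$$

Multiply by $q_k$ and sum over $k$. By (4), (5) and $Jq_k\le2\Delta^5$, all error terms are $o(Q)$. Hence $\sum_kJq_k^2\sigma_k\ge Q/25$. Using $Jq_k\le2\Delta^5$ once more proves the lemma. ∎

**Step 5: Insert queries with unknown partners.** Draw a **pool** of $O(J^2)$ independent queries from $\nu$, and find their partners by scanning.

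The pool lets us simulate the probes and the rest. For the rest, take a Poisson$(2J)$ number of pool queries and keep each with probability $\omega_z(u)/2$. Draw its vector $y$. If $y=0$, delete the row with probability $1/(2\omega_z(u)P_z(0\mid u))$.

*The slots require no knowledge of partners.* Choose a prime $p$ with $J/32\le p^2\le J/8$. A **run** on $p^2$ given queries performs Steps 2 and 3 with fresh randomness, filling the slots as follows. It draws $m\sim\mathrm{Poisson}(J/4)$ and uses the given queries together with $(m-p^2)_+$ pool queries. It outputs $(W_k)_k$.

A run is symmetric in the given queries and whp uses at most $10J$ pool queries. It evaluates $O(\kappa\Delta^5)$ intensities in expectation. Its expected time is therefore $\tilde O(\Delta^5J\kappa^{1-\varepsilon})$.

Suppose for now that the given queries are i.i.d. from $\nu$. Split them into $p$ groups of size $p$. For a group $G=(u_1,\dots,u_p)$, define

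$$\phi_k(G)=\mathbb E[W_k\mid G]-\mathbb EW_k,\qquad\theta=\Delta^{-6}.$$

The values of $\phi_k$ at the $p$ groups are orthogonal projections of $W_k-\mathbb EW_k$ onto mutually orthogonal subspaces, and they have equal norms. Hence $\mathbb E\phi_k(G)^2\le1/p$, and

$$\mathbb P(\phi_k(G)\ge\theta)\le\Delta^{12}/p.\tag{7}$$

Both $\max(m,p^2)$ and $\max(m,p^2)-1$ are within $O(J^{-1/2})$ of $m$ in total variation. It follows that

$$\mathbb E[\phi_k(G)\mid u_1\in S_k]=\sigma_k\pm O(J^{-1/2}).$$

Since $\phi_k\le1$, we obtain $\mathbb P(\phi_k(G)\ge3\theta\mid u_1\in S_k)\ge\max(\sigma_k,0)-4\theta$. The sets $S_k$ are disjoint, so Lemma 4 gives

$$\mathbb P\big(\text{for some }k,\ u_1\in S_k\text{ and }\phi_k(G)\ge3\theta\big)\ge5\theta Q.\tag{8}$$

**Step 6: Test the groups.** Split the $n$ queries at random into blocks of size $p^3$, ignoring the remainder. Split each block into $p^2$ groups of size $p$, indexed by the points of the plane $\mathbb F_p^2$.

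Fix $T=\lceil\Delta^{13}\rceil\le p$ directions. For every line in one of these directions, perform a run on the $p$ groups on that line. Also perform $T$ baseline runs on pool queries alone. Within a block, different runs use disjoint parts of the pool. *All blocks reuse the same pool.*

For each group $G$ and type $k$, average $W_k$ over the $T$ lines through $G$ and subtract the baseline average. If the result is at least $2\theta$, test item $k$ against every query in $G$.

We analyze one block at a time and then use linearity of expectation, so dependence between blocks does not matter. A block is within total variation $p^6/n\le1/N$ of an i.i.d. sample, and it is independent of the pool.

Two lines through $G$ share no other group. For an i.i.d. block, their runs are thus independent given $G$, with mean $\mathbb EW_k+\phi_k(G)$. By Hoeffding's inequality, our estimate is within $\theta$ of $\phi_k(G)$ except with probability $4e^{-\Delta/2}$.

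**Progress.** Under (4) we have $1/N=o(\theta Q)$. By (8), a given position of a block is solved with probability at least $4\theta Q$. An active round therefore solves at least $n\kappa/(\Delta^7L)$ queries in expectation.

At most $nK/L$ queries have partners when the sweep begins. So the expected number of active rounds is at most $\Delta^7K/\kappa$. The probability that all $\Delta^8K/\kappa$ rounds are active is at most $1/\Delta$.

**Time.** In one round, the expected cost per query is

- $\tilde O(Tp\cdot\Delta^5J\kappa^{1-\varepsilon}/p^3)=\tilde O(\Delta^{18}\kappa^{1-\varepsilon})$ for the runs;
- $\tilde O(T\kappa/p)$ for the averages;
- $\tilde O(\kappa\Delta^{12}/p+1)$ for the tests, by (7).

The first term dominates, because $p\ge\sqrt\kappa/6$. Over all rounds, the cost is $\tilde O(nK\Delta^{26}\kappa^{-\varepsilon})$. The pools cost $\tilde O(J^2K\Delta^8)$ in total. By (3) and $n=N^4$, both are $\tilde O(nK/\Delta)$. This is a sweep. ∎

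### B.4 Proof of Corollary 3

Only Steps 2 and 3 change. Use labels $0,\dots,\kappa$, with $w_0=0$ and $w_k=(-v_k\log^2K,\ \log(\rho/z_k))$. Take $\tau=\lceil\log^4K\rceil$.

Spread the events of each row uniformly over $[0,\tau)$. To generate an example, start a rate-one exponential clock at the row's current position. The label is the type of the next event if that event precedes the clock, and is $0$ otherwise. Advance to whichever came first.

By memorylessness, the labels are independent and follow the softmax model up to negligible error. Whp no row is drawn more than $\log^2K$ times and no clock exceeds $\log^2K$, so no row runs out.

In Step 3, use $\hat p(k\mid h)$ in place of $\hat\lambda_k$. For $u\in S_k$, the true probability is $\rho/(z_k+\rho)$ up to negligible error. KL divergence dominates the sum of the squared differences of square roots. The proof of (5) therefore holds with an additional term $O(\rho^2Q)=o(Q)$. The remaining steps are unchanged. ∎
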